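# ON SHORTEST ROUTES WITH PARKING CONSTRAINTS: A SHORT PROOF OF GAUL'S THEOREM

Claude

*Autonomous unpublished manuscript*

Summary: Gaul gave a dual algorithm for the earliest arrival in a network with time-dependent travel times and periods of forbidden parking. A short proof of its correctness is presented under his assumptions: discrete time, a finite horizon and nonnegative integer travel times. If the destination can be reached within the horizon, the algorithm yields an optimum route and an optimum dual solution of the same value. Otherwise it yields a feasible dual solution whose value exceeds the horizon. The core of the proof is one induction along a route, in which cycles of length zero need no special treatment.

## Introduction

Let $G(N,A)$ be a finite directed graph without loops, and let $p\neq q$ be two of its nodes. A vehicle stands in $p$ at time $0$ and is to reach $q$ as early as possible. For constant nonnegative travel times the problem is solved by Dijkstra's method [4]. Time-dependent travel times were treated by Cooke/Halsey [3], Dreyfus [5] and, through duality, Klafszky [11]. Halpern/Priess [8] added periods in which arcs are closed or parking is forbidden. An early arrival at a node is then no longer a substitute for a later one, and an optimum route may contain cycles.

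Gaul [7] combined parking constraints with arbitrary nonnegative integer travel times. His main result, the correctness of a dual algorithm, is distributed over four lemmas and is collected below in one theorem. The two laborious parts of his proof are dual feasibility, obtained by backtracking from a minimal counterexample, and finiteness, obtained by distinguishing four kinds of iterations and bounding the runs of degenerate ones.

The usual approach today is to pass to the time-expanded network of Ford/Fulkerson [6] and to apply Dijkstra's method or a chronological scan (see Pallottino/Scutellà [12]). For bounded waiting times, algorithms of this kind are given by Cai/Kloks/Wong [2], Himmel et al. [10] and Brunelli/Viennot [1]. The closest direct proof is that of [1, Theorem 1], which carries two invariants along a sorted list of timed arcs and assumes positive travel times. Zero travel times receive a separate section in [1] and [2], while [10] runs a Dijkstra procedure within each time step. These papers also cover other objectives and prove running-time bounds which are not pursued here. Their inductions on time do not apply directly to Gaul's algorithm, which handles all pending times of a node at once and so departs from chronological order.

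The proof given here needs no auxiliary network, no order among simultaneous events and no theorem on static shortest routes. Dual feasibility, optimality and the test for infeasibility all come from one observation (Lemma 3): an arrival earlier than every pending time has already been dealt with. Finiteness is a count. The induction behind Lemma 3 is the classical completeness argument for graph search, of which Hart/Nilsson/Raphael [9, Lemma 1] give a well-known form. A recent account of the corresponding bound for Dijkstra's method is Wang [13]. The problem, its dual and the algorithm are Gaul's, and the contribution of this note is only the shorter proof.

## Formulation of the Problem

Let $\mathcal T=\{0,1,\dots,T\}$. Entering the arc $(i,j)$ at time $t\in\mathcal T$, the vehicle reaches $j$ at time $t+l_{ij}(t)$, where $l_{ij}(t)$ is a nonnegative integer. A later departure may give an earlier arrival. A closed arc is represented by $l_{ij}(t)>T$.

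Let $F_i$ be the union of the intervals in which parking in $i$ is forbidden. After an arrival in $i$ at time $\tau$ the permitted departure times are

$$W_i(\tau)=\{t\in\mathcal T\mid t\ge\tau,\ [\tau,t)\cap F_i=\emptyset\}.$$

Leaving at once is permitted, and two consecutive permitted stays form a permitted stay:

$$\tau\in W_i(\tau)\ \text{ for }\tau\in\mathcal T,\qquad\quad W_i(t)\subseteq W_i(\tau)\ \text{ for }t\in W_i(\tau).\tag{1}$$

A *route* is a sequence of nodes $p=n_0,n_1,\dots,n_m$, with $m\ge0$ and repetitions allowed, together with arrival times $a_k$ and departure times $d_k$ such that $a_0=0$ and

$$(n_k,n_{k+1})\in A,\qquad d_k\in W_{n_k}(a_k),\qquad a_{k+1}=d_k+l_{n_kn_{k+1}}(d_k)\qquad(0\le k<m).\tag{2}$$

It *reaches* $n_m$ at time $a_m$. It is *feasible* if $n_m=q$ and $a_m\le T$. The problem is to find a feasible route with least arrival time.

Let $e(j)$ be the least time at which a route reaches $j$, with the convention $\min\emptyset=\infty$ here and below. A feasible route exists exactly when $e(q)\le T$.

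## The Solution Procedure

Let $T_i$ be the union of the sets $W_i(\tau)$ over all times $\tau$ at which a route reaches $i$. The dual problem of [7] is to maximize $b(q)$ subject to

$$b(p)=0,\qquad b(j)\le\min_{(i,j)\in A}\ \min_{t\in T_i}\ \{t+l_{ij}(t)\}\qquad(j\in N).\tag{3}$$

The value $b(j)=\infty$ is admitted, so that unreachable nodes need no separate discussion.

<u>Lemma 1:</u> A vector $b$ satisfies (3) if and only if $b(p)=0$ and $b\le e$. Hence $\max b(q)=e(q)$.

<u>Proof:</u> By (2), the numbers $t+l_{ij}(t)$ in (3) are exactly the times at which routes with at least one arc reach $j$. Their minimum is $e(j)$ for $j\ne p$, and is at least $0=e(p)$ for $j=p$. ∎

Gaul's algorithm keeps a set $N_0$ of nodes and, for each node $i$, a set $\alpha_i$ of pending arrival times and a set $\gamma_i$ of departure times already generated. The numbers in brackets are those of the operations in [7].

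<u>Algorithm:</u>

<u>Step 1:</u> Put $N_0=\{p\}$, $s=p$, $\delta=W_p(0)$, and $b(i)=0$, $\alpha_i=\gamma_i=\emptyset$ for all $i\in N$.

<u>Step 2:</u>

**2a** [2.1, 2.3]. *Scan* each $t\in\delta$ at $s$: for each $(s,i)\in A$, *offer* the time $t+l_{si}(t)$ to $i$. An offered time is refused if it lies in $\gamma_i$, and is otherwise put into $\alpha_i$.

**2b** [2.4, 2.5]. Let $\mu=\min\bigcup_i\alpha_i$ and, if $\mu<\infty$, choose any $i_0$ with $\mu\in\alpha_{i_0}$. Put $\varepsilon=\mu-\max_j b(j)$ and add $\varepsilon$ to $b(i)$ for all $i\notin N_0$.

**2c** [2.6–2.8]. If $\max_j b(j)>T$, stop. Otherwise add $i_0$ to $N_0$, and stop if $i_0=q$.

**2d** [2.9, 2.11–2.14]. Put $s=i_0$ and $\delta=\bigl(\bigcup_{\tau\in\alpha_s}W_s(\tau)\bigr)\setminus\gamma_s$. Add $\delta$ to $\gamma_s$, empty $\alpha_s$, and repeat Step 2.

The remaining operations, 2.2 and 2.10, record predecessors and do not influence the run. Here the record is kept by pointers. In 2d each $t\in\delta$ points to one $\tau\in\alpha_s$ with $t\in W_s(\tau)$, and in 2a each new element of $\alpha_i$ points to the departure that produced it. Each pointer leads to an item created earlier, so backtracking ends at a departure in $W_p(0)$. By (2), backtracking from $\tau\in\alpha_i$ therefore gives a route reaching $i$ at time $\tau$.

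The next two lemmas refer to the moment just after 2b in any iteration. At that moment $q\notin N_0$, since the algorithm has not yet stopped.

<u>Lemma 2:</u> $b(i)=\mu=\max_j b(j)$ for all $i\notin N_0$.

<u>Proof:</u> Let $\mu'$ be the preceding value of $\mu$, or $0$ in the first iteration. By induction, before 2b all labels outside $N_0$ equal $\mu'=\max_j b(j)$. Each new pending time arises from an old one, or from time $0$, by waiting and travelling. Thus $\varepsilon=\mu-\mu'\ge0$, and 2b raises these labels to $\mu$. ∎

<u>Lemma 3:</u> If a route reaches $j$ at a time $\tau<\mu$, then $j\in N_0$ and all of $W_j(\tau)$ has been scanned at $j$.

<u>Proof:</u> Use induction on the number of arcs of the route. The route without arcs is covered by Step 1 and the first execution of 2a.

Any other route reaches its last node but one at a time at most $\tau<\mu$. By induction its departure from that node has been scanned, so $\tau$ has been offered to $j$. But $\tau\notin\alpha_j$, because $\tau<\mu$. Hence $\tau$ was either removed from $\alpha_j$ in 2d or refused as an element of $\gamma_j$.

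In both cases 2d has been applied to $j$, so $j\in N_0$. In both cases also $W_j(\tau)\subseteq\gamma_j$: in the first by 2d, and in the second by (1), since $\gamma_j$ is a union of sets $W_j(\cdot)$. Every element of $\gamma_j$ was scanned in the execution of 2a following its insertion. ∎

<u>Theorem</u> (Gaul [7]): For the problem formulated above, the algorithm stops after at most $(\#N-1)(T+1)+1$ iterations of Step 2, and $b$ satisfies (3) throughout.

(i) If a feasible route exists, the algorithm stops with $i_0=q$. Backtracking from $\mu\in\alpha_q$ gives an optimum route, $b$ is an optimum dual solution, and both have the value $e(q)$.

(ii) If no feasible route exists, the algorithm stops with $b(q)>T$.

<u>Proof:</u> Operation 2b changes only labels $b(i)$ with $i\notin N_0$. By Lemma 2 it sets them to $\mu$, and by Lemma 3 one has $\mu\le e(i)$. So $b(p)=0$ and $b\le e$ throughout, which is (3) by Lemma 1.

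The sets $\alpha_i$ and $\gamma_i$ are disjoint after each operation, because 2a refuses elements of $\gamma_i$, and $\gamma_i$ grows only when $\alpha_i$ is emptied. An iteration which does not stop has $\mu\le T$ and $i_0\ne q$, and by (1) it adds the new element $\mu$ to $\gamma_{i_0}\subseteq\mathcal T$. This can happen at most $(\#N-1)(T+1)$ times.

If the first test in 2c stops the algorithm, then $e(q)\ge b(q)=\mu>T$, and no feasible route exists. If the second does, then $\mu\le T$ and backtracking from $\mu\in\alpha_q$ gives a feasible route with arrival time $\mu$. Thus

$$e(q)\le\mu=b(q)\le e(q),$$

so the route is optimum, and by Lemma 1 so is $b$. ∎

The last chain of inequalities holds equally for any other node at the moment it enters $N_0$. Hence $b(i)=e(i)$ for all $i\in N_0$.

The bound on degenerate iterations in [7, Lemma 4] was not needed, but it follows from the same count. Suppose $k\geq 1$ consecutive iterations have $\varepsilon=0$ and leave $N_0$ unchanged. The first iteration is not among them, since $G$ has no loops. Together with the iteration preceding them, they add one and the same $\mu$ to $k+1$ different sets $\gamma_i$ with $i\in N_0$. Therefore $k\le\#N_0-1$.

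In case (ii) the final $b$ proves infeasibility but need not be optimum for (3), so the optimum dual solution announced in [7] must be understood as referring to case (i). For example, if the only arcs are $(p,r)$ and $(p,q)$, with constant travel times $T+1$ and $T+2$, the algorithm stops with $b(q)=T+1$, whereas $e(q)=T+2$.

## References:

[1] Brunelli, F. and L. Viennot: Minimum-Cost Temporal Walks under Waiting-Time Constraints in Linear Time. arXiv:2211.12136 (2022).

[2] Cai, X., T. Kloks and C.K. Wong: Shortest Path Problems with Time Constraints. Proc. MFCS 1996, Lecture Notes in Computer Science 1113, Springer (1996).

[3] Cooke, K.L. and E. Halsey: The Shortest Route through a Network with Time-Dependent Internodal Transit Times. J. Math. Anal. Appl. 14 (1966) 493-498.

[4] Dijkstra, E.W.: A Note on Two Problems in Connexion with Graphs. Numer. Math. 1 (1959) 269-271.

[5] Dreyfus, S.E.: An Appraisal of Some Shortest-Path Algorithms. Oper. Res. 17 (1969) 395-412.

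[6] Ford, L.R. and D.R. Fulkerson: Constructing Maximal Dynamic Flows from Static Flows. Oper. Res. 6 (1958) 419-433.

[7] Gaul, W.: On Constrained Shortest-Route Problems. In: Optimization and Operations Research, Lecture Notes in Economics and Mathematical Systems 117, Springer (1976).

[8] Halpern, J. and I. Priess: Shortest Path with Time Constraints on Movement and Parking. Networks 4 (1974) 241-253.

[9] Hart, P.E., N.J. Nilsson and B. Raphael: A Formal Basis for the Heuristic Determination of Minimum Cost Paths. IEEE Trans. Systems Sci. Cybernetics 4 (1968) 100-107.

[10] Himmel, A.-S., M. Bentert, A. Nichterlein and R. Niedermeier: Efficient Computation of Optimal Temporal Walks under Waiting-Time Constraints. arXiv:1909.01152 (2019).

[11] Klafszky, E.: Determination of Shortest Path in a Network with Time-Dependent Edge-Lengths. Math. Operationsforsch. Statist. 3 (1972) 255-257.

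[12] Pallottino, S. and M.G. Scutellà: Shortest Path Algorithms in Transportation Models: Classical and Innovative Aspects. In: Equilibrium and Advanced Transportation Modelling, Kluwer (1998) 245-281.

[13] Wang, S.: Dijkstra Is NOT Greedy: A Global-to-Local Proof of Correctness. arXiv:2610.10596 (2026).
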